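# How Far to Believe What You See: Minimax Extrapolation Error for Offline Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline multi-agent reinforcement learning (RL) controls extrapolation error with two devices: a factorized critic, and a constraint that keeps the policy near the data. Whether they can make the error insensitive to the number of agents has remained an empirical question. We determine the minimax error of value estimation for every factorization, linear or not, every behavior policy and every per-state constraint. Under realizability and state coverage, it equals one explicit modulus, up to horizon and logarithmic factors, and a single algorithm attains it. For linear function spaces, the same modulus governs policy learning. We then compute it for the KL constraint behind Implicit Constraint Q-learning. With $n$ agents, radius $D$, accuracy $\epsilon$ and interactions among at most $k$ agents, extrapolation multiplies the sample size by
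$$\exp\Big(\Theta\big(D\,\min\{n/D,\,1/\epsilon\}^{(1-2/k)_+}\big)\Big).$$
A fixed KL radius therefore gives polynomial sample complexity exactly when interactions are at most pairwise. For additive critics we also find the leading constant of the exponent.

## 1 Introduction

An offline learner must assign values to actions that its dataset does not contain, and Bellman backups carry the resulting errors from state to state [2]. In a team of $n$ agents, a dataset of realistic size misses almost every joint action.

Yang et al. [1] identified this accumulation as a central obstacle for offline multi-agent RL. Their method, Implicit Constraint Q-learning (ICQ), starts from a KL constraint around the behavior policy and uses a critic that is a weighted sum of individual utilities. In their experiments, its error hardly grows with $n$. Their theory bounds the propagation of a given error and analyzes a population operator. It does not say how much data is needed, which of the two ingredients is responsible, or whether a richer critic would behave in the same way.

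We answer these questions with matching upper and lower bounds. Suppose that two candidate critics disagree by $y$ about the value of the states. The dynamics can hide any disagreement of up to $\gamma y$ between their action values, where $\gamma$ is the discount factor. The part above $\gamma y$ can always be detected. This leads to three results.

1. **The minimax error.** We define an *extrapolation modulus* from the factorization, the behavior policy and the constraint. No algorithm has smaller error (Theorem 1), and one algorithm attains it without Bellman completeness (Theorem 2).
2. **A boundary at pairwise interactions.** Under a KL constraint, the cost of extrapolation is independent of $n$ for additive and pairwise critics. At accuracy $1/n$, it is $\exp(\Theta(n^{1/3}))$ for three-way interactions and $\exp(\Theta(n))$ for monotonic mixers (Theorem 3).
3. **The exact exponent for additive critics.** It is a discounted divergence between the permitted policies and the behavior policy (Theorem 4). For uniform binary behavior and $1\ll D\ll n$, it is asymptotic to $\gamma^2D$. A monotonic mixer needs at least $(1-o(1))D$.

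## 2 Background

**Notation.** There are $n$ agents with finite action sets $A^i$, each of size at least two, and $\mathbf A=\prod_iA^i$. The state space $S$ is finite, of arbitrary size, and the state is observed. The transition kernel is $P$ and the initial distribution is $d_0$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. We fix $\gamma\in(0,1)$ and write $B=1/(1-\gamma)$.

For a distribution $\pi$ and a function $g$ on $\mathbf A$, let $\pi g=\mathbb E_{a\sim\pi}g(a)$. For a nonempty compact set $\Pi$ of distributions, let
$$v_\Pi(g)=\max_{\pi\in\Pi}\pi g,\qquad \|g\|_\Pi=\max_{\pi\in\Pi}|\pi g|.$$
We write $\|g\|_q$ for the $L^q$ norm under the behavior distribution $\mu$. Soft thresholding is $\operatorname{soft}_t(x)=\operatorname{sgn}(x)(|x|-t)_+$.

**Policy constraint.** A *design* is a pair $(\mu,\Pi)$ of a behavior distribution and a set of permitted action distributions. Fix a nonempty family $\mathcal U$ of designs. Each state has a design $(\mu_s,\Pi_s)\in\mathcal U$, and a policy is *feasible* if $\pi(\cdot\mid s)\in\Pi_s$ for all $s$.

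A singleton $\Pi$ gives policy evaluation, and the whole simplex gives unconstrained control. The problem from which ICQ is derived [1, Equation 7] has
$$\Pi_D(\mu)=\{\pi: D_{\rm KL}(\pi\|\mu)\le D\}.$$
Put $V_f(s)=v_{\Pi_s}(f(s,\cdot))$ and $\mathcal Tf=r+\gamma PV_f$. The operator $\mathcal T$ is a $\gamma$-contraction. Let $Q^*$ be its fixed point and $V^*=V_{Q^*}$. Then $J^*=d_0V^*$ is the largest return $J(\pi)$ of a feasible policy.

**Value factorization.** A *factorization* is any nonempty set $\mathcal G\subseteq\mathbb R^{\mathbf A}$ closed under $g\mapsto cg+b$ for $c\ge0$ and $b\in\mathbb R$. Our main examples are the following.

- $\mathcal G_k$ is the linear space of sums of functions of at most $k$ agents' actions. The critics of VDN [3] and ICQ [1, Equation 16] lie in $\mathcal G_1$. Pairwise coordination graphs [5] lie in $\mathcal G_2$.
- $\mathcal G_{\rm mon}$ consists of the functions $\Psi(g^1(a^1),\dots,g^n(a^n))$ with $\Psi$ nondecreasing in each argument, as in QMIX [4].

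**Offline data.** The learner receives $N$ independent tuples $(s_j,a_j,r_j,s'_j)$ with $s_j\sim\nu$ and $a_j\sim\mu_{s_j}$. It knows $d_0$, the sets $\Pi_s$, and a class $\mathcal F$ of at most $M$ functions $S\times\mathbf A\to[0,B]$. We assume:

- *Realizability.* $Q^*\in\mathcal F$, and $f(s,\cdot)\in\mathcal G$ for every $f\in\mathcal F$ and $s\in S$.
- *State coverage.* $d_0\le C\nu$, and $P(\cdot\mid s,a)\le C\nu$ for every $(s,a)$.

The second condition is the state part of the assumption in [8]. It always holds with $C=1/\min_s\nu(s)$ when $\nu$ has full support. We assume no coverage of joint actions, and the dynamics may couple all agents. Throughout, $C\ge3$ and $M\ge2$.

Let $\mathrm{Err}_N$ be the infimum of the $\epsilon$ for which some algorithm, on every such instance, returns $\hat J$ with $|\hat J-J^*|\le\epsilon$ with probability at least $3/4$. Define $\mathrm{Reg}_N$ in the same way for returning a feasible $\hat\pi$ with $J^*-J(\hat\pi)\le\epsilon$.

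## 3 Analysis of Minimax Extrapolation Error in Multi-Agent RL

This section defines the modulus, shows that it limits every algorithm, and illustrates it on a small example. All proofs are in Appendix A.

### 3.1 The Extrapolation Modulus

A *witness* is a finite list $(\rho_j,\mu_j,\Pi_j,g_j^+,g_j^-)$. Here $\rho$ is a probability vector, $(\mu_j,\Pi_j)\in\mathcal U$, and $g_j^\pm\in\mathcal G$ take values in $[0,1]$. Its *gap*, which we require to be nonnegative, and its *visibility* are
$$y=\sum_j\rho_j\big(v_{\Pi_j}(g_j^+)-v_{\Pi_j}(g_j^-)\big),\qquad \mathrm{vis}=\sum_j\rho_j\,\mathbb E_{\mu_j}\big(|g_j^+-g_j^-|-\gamma y\big)_+^2 .$$
The **extrapolation modulus** is
$$\omega(\delta)=\sup\{y:\ \text{some witness has gap } y\text{ and }\mathrm{vis}\le\delta^2\}.\tag{1}$$
It depends only on $\mathcal G$, $\mathcal U$ and $\gamma$. Accumulation enters through the threshold $\gamma y$: a larger error hides more of the evidence against it. The next lemma gives the tools for computing $\omega$.

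**Lemma 1.**

*(a) The function $\omega$ is nondecreasing, and $\omega(K\delta)\le K\omega(\delta)$ for $K\ge1$. A witness with gap $y$ and $\mathrm{vis}\le x^2$, where $x>0$, gives $\omega(\delta)\ge y\min\{1,\delta/x\}$.*

*(b) Let $\mathcal G$ be a linear space, $(\mu,\Pi)\in\mathcal U$, and $g\in\mathcal G$ with $|g|\le1$. If $0<z\le\|g\|_\Pi$ and $\|(|g|-\gamma z)_+\|_2\le x$, then $\omega(\delta)\ge z\min\{1/2,\delta/x\}$.*

*(c) Suppose that $\gamma L<1$ and*
$$\|g\|_\Pi\le Lt+K\|(|g|-t)_+\|_2+b\tag{2}$$
*for all $(\mu,\Pi)\in\mathcal U$, all $t\ge0$ and all $g\in\mathcal G-\mathcal G$ with $|g|\le1$. Then $\omega(\delta)\le(K\delta+b)/(1-\gamma L)$.*

Policy learning can be hard only if the constraint leaves a choice. Let $\kappa$ be the supremum of $\max_{\pi\in\Pi}\pi\psi-\min_{\pi\in\Pi}\pi\psi$ over designs in $\mathcal U$ and functions $\psi:\mathbf A\to[0,1]$ with $\psi,1-\psi\in\mathcal G$. For unconstrained control with $\mathcal G\supseteq\mathcal G_1$, we have $\kappa=1$.

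**Theorem 1.** *For every factorization, every family of designs and every $N\ge1$,*
$$\mathrm{Err}_N\ge\frac1{16}\,\omega\big(\sqrt{C/N}\big),\qquad \mathrm{Reg}_N\ge\frac{\gamma\kappa}{16}\,\omega\big(\sqrt{C/N}\big).$$
*This holds even if the learner knows $P$, $\nu$ and the behavior policy.*

A witness with one entry yields an MDP with three states. All the explicit lower bounds below use such witnesses, so their difficulty comes from the joint actions.

### 3.2 Toy Example

The datasets of [1] mix behavior of several qualities. The modulus shows that such mixing can change the complexity of the problem.

Take binary actions and $\mathcal G=\mathcal G_1$. We evaluate the policy that always plays $a_*$, so $\Pi$ contains only the point mass at $a_*$. Under $\mu_\beta$, each agent deviates from $a_*$ independently with probability $\beta$. The behavior distribution is $\mu=\frac12(\mu_{\beta_1}+\mu_{\beta_2})$, where $0<\beta_1\le\beta_2<1$.

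**Proposition 1.** *There are constants $c,c'>0$, independent of $n$, such that*
$$\frac{\beta_2}{\beta_1}>\frac{1+\gamma}{1-\gamma}\ \Longrightarrow\ \omega(\delta)\le c'\delta,\qquad \frac{\beta_2}{\beta_1}<\frac{1+\gamma}{1-\gamma}\ \Longrightarrow\ \omega(\delta)\ge c\min\{1,e^{cn}\delta\}.$$

A team in which every agent deviates 1% of the time must supply exponentially many samples. At $\gamma=0.9$, replacing half of its data by uniformly random play removes the dependence on $n$, by Theorem 2 below.

## 4 Thresholded Residual Approach for Offline Multi-Agent RL

We first give an algorithm that matches Theorem 1. We then apply the two bounds to the constraint and the critic of ICQ.

### 4.1 The Thresholded Residual Tournament (TRT)

#### 4.1.1 Algorithm

Definition (1) suggests testing a critic only where it differs from a rival by more than bootstrapping can explain. The correct threshold is unknown, so TRT tries all thresholds.

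1. For $f,f'\in\mathcal F$ and $t\ge0$, form the vectors in $\mathbb R^N$ with entries
$$d_f(j)=f(s_j,a_j)-r_j-\gamma V_f(s_j'),\qquad w_{f,f',t}(j)=\operatorname{soft}_t\big((f-f')(s_j,a_j)\big).$$
2. With $|\cdot|$ the Euclidean norm and $0/0=0$, compute
$$\mathcal L(f)=\sup_{f'\in\mathcal F,\ t\ge0}\frac{\langle w_{f,f',t},d_f\rangle}{|w_{f,f',t}|}.$$
3. Choose $\hat f\in\arg\min_f\mathcal L(f)$. Return $\hat J=d_0V_{\hat f}$ and $\hat\pi(\cdot\mid s)\in\arg\max_{\pi\in\Pi_s}\pi\hat f(s,\cdot)$.

TRT has no tuning parameter and does not need to know $\mathcal G$, $\nu$ or $C$.

**Comparison with previous methods.** Comparing candidates in pairs is the idea of BVFT [8]. The guarantee for BVFT depends on $\max_{s,a}1/\mu_s(a)$, which is at least $2^n$ here. The thresholded weights allow TRT to benefit from the factorization and the constraint.

#### 4.1.2 Theoretical Analysis

**Theorem 2.** *Let $\zeta\in(0,1)$ and $\ell=\ln(5M^2N/\zeta)$. With probability at least $1-\zeta$,*
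$$|\hat J-J^*|\le B\,\omega\big(\sqrt{8C\ell/N}\big).$$
*If $\mathcal G$ is a linear space, then on the same event*
$$J^*-J(\hat\pi)\le4B^2\,\omega\big(\sqrt{8C\ell/N}\big).$$

From now on, $\zeta=1/4$. Combining the two theorems with Lemma 1(a) gives
$$\frac1{16}\,\omega\big(\sqrt{C/N}\big)\ \le\ \mathrm{Err}_N\ \le\ \frac{\sqrt{8\ell}}{1-\gamma}\,\omega\big(\sqrt{C/N}\big).\tag{3}$$
This holds at every sample size, including for nonlinear mixers and correlated behavior. The ratio between the two sides depends only on $\gamma$ and $\ell$.

### 4.2 Applying the Modulus to the Implicit Constraint

Call $\mu$ a *$p$-product* if $\mu=\prod_i\mu^i$ and every individual action has probability at least $p$, where $0<p\le1/2$. Each agent then explores well, although every joint action is exponentially rare.

#### 4.2.1 Interaction Order under the Implicit Constraint

**Theorem 3.** *Let $1\le D\le n$, and let $\mathcal U$ be any nonempty family of designs $(\mu,\Pi_D(\mu))$ with $\mu$ a $p$-product. Let $\mathcal G=\mathcal G_k$. Alternatively, let $\mathcal G$ be any factorization containing $\mathcal G_{\rm mon}$, and set $k=\infty$. Define*
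$$\Gamma=D\cdot\min\Big\{\frac nD,\frac1\epsilon\Big\}^{(1-2/k)_+}.$$
*There are $c_1,c_2,\epsilon_0>0$, depending only on $\gamma,p,k$, with the following property. For $0<\epsilon\le\epsilon_0$, and for each of the goals $\mathrm{Err}_N\le\epsilon$ and $\mathrm{Reg}_N\le\epsilon$,*
$$N\ge c_1\frac{C\,e^{c_1\Gamma}}{\epsilon^2}\ \text{ is necessary},\qquad \frac N\ell\ge\frac{C\,e^{c_2\Gamma}}{\epsilon^2}\ \text{ is sufficient}.$$

For a constant radius and $\epsilon=1/n$, the theorem gives the following costs.

| Critic | Factor multiplying $C/\epsilon^2$, up to $\ell$ |
|---|---|
| Additive (VDN, ICQ) | $\Theta(1)$ |
| Pairwise, including the complete graph | $\Theta(1)$ |
| Order $k\ge3$ | $\exp(\Theta(n^{1-2/k}))$ |
| Monotonic (QMIX) or unrestricted | $\exp(\Theta(n))$ |

Thus the insensitivity reported in [1] is attainable in the setting that ICQ adopts. Its dependence on $n$ is confined to $C$ and $\ln M$. The property extends to pairwise critics and fails at the next order.

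To see why, note that a KL ball allows a policy to put mass of order $D/n$ on one fully coordinated action. Let $Z$ be the centered average agreement with that action, and consider a disagreement $Z^k$ between two critics. It changes the value by about $D/n$, so it is visible only when $|Z|\gtrsim(D/n)^{1/k}$. Under the behavior policy, this event has probability at most $2\exp(-c\,n(D/n)^{2/k})$. The exponent grows with $n$ exactly when $k>2$. The proof of the upper bound shows that no other critic of order $k$ hides more, up to a constant in the exponent.

**Remark 1.** The lower bound for $k\ge3$ uses correlated joint policies. If $\Pi$ contains only the product policies in $\Pi_D(\mu)$, then $\omega(\delta)\le Be^{D/p}\delta$ for every $\mathcal G$. A richer critic is therefore affordable when the permitted policies are factorized.

#### 4.2.2 Exact Exponent for Linear Value Decomposition

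Let $\mu$ be a $p$-product and let $\Pi$ be arbitrary. For a joint distribution $\pi$ with marginals $\pi^i$, put $d(\pi)=\sum_iD_{\rm KL}(\pi^i\|\mu^i)$. With $\theta=2\gamma/(1+\gamma)$, define the *discounted divergence*
$$R=\max_{\pi\in\Pi}\ \min_{\pi'}\ \max\big\{d(\pi'),\ d(\theta\pi+(1-\theta)\pi')\big\},\tag{4}$$
where $\pi'$ ranges over all distributions on $\mathbf A$. In words, the data must cover two policies from which $\pi$ can be extrapolated with coefficients of total absolute value $1/\gamma$.

**Theorem 4.** *Let $\mathcal G=\mathcal G_1$ and $\mathcal U=\{(\mu,\Pi)\}$. For all $\delta>0$,*
$$\frac R{4\gamma}\min\Big\{\frac1{n\ln(1/p)},\ e^{R/2}\delta\Big\}\ \le\ \omega(\delta)\ \le\ e^{(1+o(1))R/2}\,\delta.$$
*Here $o(1)\to0$ as $R\to\infty$ with $\gamma,p$ fixed, uniformly in $n,\mu,\Pi,\delta$.*

By Theorems 1 and 2, value estimation at accuracy $\epsilon<R/(64\gamma n\ln(1/p))$ takes $Ce^{(1+o(1))R}/\epsilon^2$ samples, up to the factor $\ell$. The same holds for policy learning when $\kappa$ is bounded below, with the range of $\epsilon$ reduced by the factor $\gamma\kappa$.

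**Corollary 1.** *Let $\mu$ be uniform on $\{\pm1\}^n$ and $\Pi=\Pi_D(\mu)$, with $D\to\infty$ and $D/n\to0$. Then $R=(\gamma^2+o(1))D$. With $\mathcal G_{\rm mon}$ in place of $\mathcal G_1$, at least $e^{(1-o(1))D}$ samples are necessary for a sufficiently small constant error.*

Importance sampling across a divergence $D$ takes about $e^D$ samples when the log-likelihood ratio concentrates [14]. Corollary 1 shows that an additive critic extends this reach by the factor $1/\gamma^2$, and that no algorithm extends it further. At the discount $0.99$ used in [1], the gain in radius is about 2%.

## 5 Related Work

**Offline multi-agent RL.** Guarantees for offline Markov games use unilateral coverage [15, 16], which can be exponential in $n$. Zhan et al. [7] avoid this for equilibrium learning when rewards have low interaction rank and transitions are decoupled. We place the structure on $Q^*$ and allow coupled transitions. Wang et al. [6] show that fitted Q-iteration with an additive critic can diverge offline, which is a statement about one algorithm. Tang et al. [17] and Rebello et al. [18] study the bias and variance of additive critics and estimators for factored actions.

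**Offline RL with realizability.** Our tournament and coverage condition come from Xie and Jiang [8]. Ordinary concentrability does not suffice in their place [9]. Lower bounds for linear features appear in [10, 11, 12]. The observation that bootstrapping can erase a signal no larger than $\gamma$ times its maximum is due to Amortila et al. [11] and Zanette [12], and Theorem 1 builds on it. Our contribution is to show that, under state coverage, this mechanism accounts for the whole minimax error of every factorization. Liu et al. [19] study $Q^*$-approximation under partial coverage. Expressing minimax risk through a modulus of continuity follows Donoho and Liu [13].

**KL-regularized learning.** Liu [20] gives sample complexity bounds for offline KL-regularized RL in terms of concentrability and temperature. We study a hard constraint and its interaction with the structure of a joint action space. The truncation in the proof of Theorem 4 follows Chatterjee and Diaconis [14], and its tail bound uses a conditioning argument of Csiszár [22]. Lemma 2 below is a form of classical hypercontractivity [21, 23].

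## 6 Conclusion

One modulus determines the minimax extrapolation error of offline multi-agent RL under realizability and state coverage. It shows that a KL constraint makes the cost of extrapolation independent of the team size for pairwise critics, and that this fails for three-way interactions. For additive critics it gives the exact exponent.

The results have several limits. TRT enumerates $\mathcal F$, so its guarantee is statistical. The bounds differ by horizon and logarithmic factors, and $C$ may itself be large in a large system. The general policy guarantee requires a linear space. Finally, we assume the factorization only for $Q^*$. The lower bounds need not hold if it is assumed for every policy.

## A Detailed Proofs

### A.1 Proof of Lemma 1

(a) Monotonicity follows from the definition. Multiplying all functions of a witness by $\lambda\in[0,1]$ multiplies its gap by $\lambda$ and its visibility by $\lambda^2$. This gives both inequalities.

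(b) Change the sign of $g$ if needed so that $v_\Pi(g)=\|g\|_\Pi$. The pair $g^+=(1+g)/2$, $g^-=1/2$ has gap at least $z/2$ and visibility at most $x^2/4$. Apply (a).

(c) Take a witness with gap $y$ and $\mathrm{vis}\le\delta^2$. We have $v_\Pi(g^+)-v_\Pi(g^-)\le\|g^+-g^-\|_\Pi$. Apply (2) to each entry with $t=\gamma y$, and average. Jensen's inequality gives $y\le\gamma Ly+K\delta+b$. ∎

### A.2 Proof of Theorem 1

Take a witness with gap $y>0$ and $\mathrm{vis}\le C/(4N)$. Take also a design $(\mu_0,\Pi_0)$ and a function $\psi$ as in the definition of $\kappa$. A constant $\psi$ is always available. Put
$$\Delta_j=g_j^+-g_j^-,\qquad \phi_j=\operatorname{clip}_{[-1,1]}\Big(\frac{\Delta_j}{\gamma y}\Big),\qquad m=\frac12\sum_j\rho_j\big(v_{\Pi_j}(g_j^+)+v_{\Pi_j}(g_j^-)\big).$$
Then $\sum_j\rho_jv_{\Pi_j}(g_j^\pm)=m\pm y/2\in[0,1]$.

**Construction.** We define two MDPs indexed by a sign $\sigma$. Their states are $s_0$, with design $(\mu_0,\Pi_0)$, and the pairs $(j,z)$ for $z=\pm1$, with design $(\mu_j,\Pi_j)$.

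The transitions do not depend on $\sigma$. The next state is always $(j',z')$, with $j'\sim\rho$ and $z'$ an independent sign. The mean of $z'$ is $z\phi_j(a)$ from $(j,z)$ and $2\psi(a)-1$ from $s_0$.

Set $\nu(j,z)=\rho_j/C$ and $\nu(s_0)=1-2/C\ge1/C$. Every transition distribution is then at most $C\nu$.

Rewards are Bernoulli. Their mean is $1/2$ at $s_0$, and elsewhere it is
$$r_\sigma((j,z),a)=\frac12+\frac14\Big[g_j^{\sigma z}(a)-\gamma\Big(m+\frac{\sigma z\phi_j(a)\,y}2\Big)\Big]\in\Big[\frac14,\frac34\Big].$$

**Realizability.** Define
$$Q_\sigma((j,z),a)=\frac B2+\frac14g_j^{\sigma z}(a),\qquad Q_\sigma(s_0,a)=\frac B2+\frac\gamma4\Big(m+\sigma y\big(\psi(a)-\tfrac12\big)\Big).$$
These functions take values in $[0,B]$ and belong to $\mathcal G$ at every state. For each sign $z'$,
$$\sum_{j'}\rho_{j'}V_{Q_\sigma}(j',z')=\frac B2+\frac14\Big(m+\frac{\sigma z'y}2\Big).$$
Averaging over $z'$ and using $1+\gamma B=B$ gives $r_\sigma+\gamma PV_{Q_\sigma}=Q_\sigma$. Hence $Q_\sigma$ is the optimal action-value function of MDP $\sigma$. We take $\mathcal F=\{Q_+,Q_-\}$.

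**Indistinguishability.** At $(j,z)$ we have $r_+-r_-=\frac z4\operatorname{soft}_{\gamma y}(\Delta_j)$. For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most $16/3$ times the squared difference. The divergence between the two laws of the dataset is therefore at most
$$N\cdot\frac2C\cdot\frac{\mathrm{vis}}3\le\frac16 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. No test identifies $\sigma$ with probability at least $3/4$ under both laws.

**Conclusion.** For value estimation, let $d_0(j,+1)=\rho_j$. The two optimal returns differ by $y/4$, so an estimator with error below $y/8$ would identify $\sigma$.

For policy learning, start at $s_0$. A feasible policy $\pi$ loses at least $V_{Q_\sigma}(s_0)-\pi Q_\sigma(s_0,\cdot)$ in MDP $\sigma$. Its two losses sum to at least
$$\frac{\gamma y}4\Big(\max_{\pi'\in\Pi_0}\pi'\psi-\min_{\pi'\in\Pi_0}\pi'\psi\Big).$$
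A policy with loss below half of this quantity would identify $\sigma$.

Both initial distributions are at most $C\nu$. Taking suprema over the witness and over $(\mu_0,\Pi_0,\psi)$, and using $\omega(\delta/2)\ge\omega(\delta)/2$, completes the proof. ∎

### A.3 Proof of Theorem 2

**Step 1: noise.** Write $d_f(j)=(f-\mathcal Tf)(s_j,a_j)+\xi_f(j)$. Given all the pairs $(s_j,a_j)$, the variables $\xi_f(j)$ are independent and centered, and each lies in an interval of length $1+\gamma B=B$.

For fixed $f,f'$, the map $t\mapsto w_{f,f',t}$ is piecewise affine and eventually zero. Its breakpoints lie among $0$ and the $N$ numbers $|f-f'|(s_j,a_j)$. By Hoeffding's inequality, outside an event of probability $2M^2(N+1)e^{-\ell}$, every breakpoint vector satisfies $|\langle w,\xi_f\rangle|\le B\sqrt{\ell/2}\,|w|$.

Between consecutive breakpoints, $w=\lambda w_1+(1-\lambda)w_2$ with $\langle w_1,w_2\rangle\ge0$. This gives $\lambda|w_1|+(1-\lambda)|w_2|\le\sqrt2|w|$. Hence
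$$|\langle w_{f,f',t},\xi_f\rangle|\le B\sqrt\ell\,|w_{f,f',t}|\qquad\text{for all }f,f',t.\tag{5}$$
Since $Q^*=\mathcal TQ^*$, it follows that $\mathcal L(\hat f)\le\mathcal L(Q^*)\le B\sqrt\ell$.

**Step 2: the part above the threshold cannot be hidden.** For each $f$, define the deterministic quantities
$$\Delta_f=f-Q^*,\qquad y_f=\max_{\rho\le C\nu}\mathbb E_\rho|V_f-V^*|,\qquad W_f=\operatorname{soft}_{\gamma y_f}(\Delta_f),$$
where $\rho$ ranges over probability distributions on $S$. We have
$$f-\mathcal Tf=\Delta_f-\gamma P(V_f-V^*).$$
By state coverage, the last term has absolute value at most $\gamma y_f$. Therefore, at every $(s,a)$,
$$W_f\cdot(f-\mathcal Tf)\ge|W_f|\big(|\Delta_f|-\gamma y_f\big)=W_f^2.\tag{6}$$

Let $w$ be the vector of sample values of $W_{\hat f}$. It is the test vector with $f'=Q^*$ and $t=\gamma y_{\hat f}$. By (5) and (6),
$$|w|^2\le\langle w,d_{\hat f}\rangle-\langle w,\xi_{\hat f}\rangle\le2B\sqrt\ell\,|w|.$$
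Thus $|w|^2\le4B^2\ell$.

**Step 3: from the sample to the population.** For fixed $f$, the variables $W_f(s_j,a_j)^2/B^2$ are independent and lie in $[0,1]$. If their sum has mean above $8\ell$, the multiplicative Chernoff bound shows that it exceeds $4\ell$ with probability at least $1-e^{-\ell}$. So, outside a further event of probability $Me^{-\ell}$,
$$\mathbb E_{s\sim\nu,\,a\sim\mu_s}\big(|\Delta_{\hat f}|-\gamma y_{\hat f}\big)_+^2\le8B^2\ell/N.\tag{7}$$
The total failure probability is at most $5M^2Ne^{-\ell}=\zeta$.

**Step 4: the error is a witness.** Put $\bar\delta=\sqrt{8C\ell/N}$, and let $\rho$ attain $y_{\hat f}$. At each state, let $g_s^+$ and $g_s^-$ be $\hat f(s,\cdot)/B$ and $Q^*(s,\cdot)/B$, ordered so that $g_s^+$ has the larger value under $v_{\Pi_s}$. This witness has gap $y_{\hat f}/B$. By (7) and $\rho\le C\nu$, its visibility is at most $\bar\delta^2$. Since $d_0\le C\nu$,
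$$|\hat J-J^*|\le y_{\hat f}\le B\omega(\bar\delta).$$

**Step 5: the policy.** Suppose that $\mathcal G$ is linear. Now let $\rho$ be the normalized discounted state occupancy of $\hat\pi$. It is a mixture of $d_0$ and transition distributions, so $\rho\le C\nu$. Put $Y=\mathbb E_{s\sim\rho}\|\Delta_{\hat f}(s,\cdot)\|_{\Pi_s}$.

We claim that $Y\le2B\omega(\bar\delta)$. If $Y\le y_{\hat f}$, this follows from Step 4. Otherwise take $g_s^-=1/2$ and $g_s^+=1/2\pm\Delta_{\hat f}(s,\cdot)/(2B)$, with the sign that maximizes $v_{\Pi_s}(g_s^+)$. This witness has gap $Y/(2B)$. Because $Y>y_{\hat f}$, its visibility is at most $\bar\delta^2$ by (7). The claim follows.

Finally, the performance difference identity and the greedy choice of $\hat\pi$ give
$$J^*-J(\hat\pi)=B\,\mathbb E_{s\sim\rho}\big[V^*(s)-\hat\pi Q^*(s,\cdot)\big]\le2BY\le4B^2\omega(\bar\delta).\qquad∎$$

### A.4 Proof of Proposition 1

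For additive $g$, the number $\mu_\beta g$ is affine in $\beta$ and equals $g(a_*)$ at $\beta=0$. When $\beta_1<\beta_2$, this gives
$$g(a_*)=\frac{\beta_2\,\mu_{\beta_1}g-\beta_1\,\mu_{\beta_2}g}{\beta_2-\beta_1}.$$
Each component is at most $2\mu$, so $|\mu_{\beta_j}g|\le t+\sqrt2\|(|g|-t)_+\|_2$. Thus (2) holds with $L=(\beta_2+\beta_1)/(\beta_2-\beta_1)$, $K=\sqrt2L$ and $b=0$. The first hypothesis is equivalent to $\gamma L<1$, and Lemma 1(c) applies.

Under the second hypothesis, put $\bar\beta=(\beta_1+\beta_2)/2$ and $u=\gamma\bar\beta-(\beta_2-\beta_1)/2>0$. Let $X$ be the fraction of agents that deviate, and let $g=\bar\beta-X$. Then $|g|\le1$ and $g(a_*)=\bar\beta$. Under either component, $|g|>\gamma\bar\beta$ requires $X$ to differ from its mean by more than $u$. This has probability at most $2e^{-2nu^2}$. Apply Lemma 1(b) with $z=\bar\beta$. ∎

### A.5 Proof of Theorem 3

Constants in this subsection depend only on $\gamma,p,k$. We use two standard facts [21, Chapters 9 and 10]. The first is Bonami's two-point inequality: for a uniform sign $\varepsilon$, real $x,z$, and $1<q\le q'$,
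$$\|x+\tau z\varepsilon\|_{q'}\le\|x+z\varepsilon\|_q\qquad\text{whenever }0\le\tau\le\sqrt{(q-1)/(q'-1)}.$$
The second is that a tensor product of Markov operators, each a contraction from $L^q$ to $L^{q'}$, is again such a contraction.

**Lemma 2.** *There is $K_1\ge1$, depending only on $p$ and $k$, such that for every $p$-product $\mu$, every $g\in\mathcal G_k$ and all $2\le q\le q'<\infty$,*
$$\|g\|_{q'}\le K_1(q'/q)^{k/2}\|g\|_q.$$

*Proof.* Let $Y$ be a centered function of one agent's action, and let $m=\|Y\|_\infty$. For convex $\varphi$, comparison with the chord gives $\mathbb E\varphi(Y)\le\mathbb E\varphi(m\varepsilon)$.

In the other direction, draw a sign $\varepsilon$ with conditional mean $(\operatorname{sgn}Y-\mathbb E\operatorname{sgn}Y)/2$ given $Y$. It is uniform, and $\mathbb E[Y\mid\varepsilon]=\varepsilon\,\mathbb E|Y|/2$. Also $\mathbb E|Y|/2=\mathbb EY_+=\mathbb EY_-\ge pm$. Jensen's inequality then gives $\mathbb E\varphi(pm\varepsilon)\le\mathbb E\varphi(Y)$.

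Hence, for $0\le\tau\le\tau_0:=p\sqrt{(q-1)/(q'-1)}$,
$$\|x+\tau Y\|_{q'}\le\|x+\tau m\varepsilon\|_{q'}\le\|x+pm\varepsilon\|_q\le\|x+Y\|_q.$$
Let $T_\tau$ be the Markov operator that independently keeps each action with probability $\tau$ and otherwise resamples it from $\mu^i$. By tensorization, $\|T_\tau g\|_{q'}\le\|g\|_q$ for $0\le\tau\le\tau_0$.

The function $T_\tau g$ is a polynomial in $\tau$ of degree at most $k$, and $T_1g=g$. Lagrange interpolation at the points $j\tau_0/k$, for $0\le j\le k$, gives $\|g\|_{q'}\le(k+1)(k/\tau_0)^k\|g\|_q$. Finally, $(q'-1)/(q-1)\le2q'/q$. ∎

**Upper bound for finite $k$.** Since $\mathcal G_1\subseteq\mathcal G_2$, we may assume $k\ge2$. Set
$$\eta=\frac{1-\gamma}4,\qquad b=\frac\epsilon{32B^3},\qquad\Lambda=\min\Big\{\frac nD,\frac1b\Big\},\qquad q=\frac{4eK_1}{p\eta}\,D\Lambda^{1-2/k}.$$
Then $q\ge2$ and $q=O(\Gamma)$. Fix $g\in\mathcal G_k$ with $|g|\le1$, and put $u=\max\{\|g\|_q,b\}$.

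*Step 1: the $q$-th moment controls the KL ball.* We first show that
$$\|g\|_\infty\le(K_1/p)\Lambda u.\tag{8}$$
If $\Lambda=1/b$, this follows from $|g|\le1$. If $\Lambda=n/D$, then $n/q\le\Lambda^{2/k}$. Every joint action has probability at least $p^n$, so Lemma 2 gives
$$\|g\|_\infty\le p^{-1}\|g\|_{\max\{n,q\}}\le(K_1/p)\max\{1,n/q\}^{k/2}u\le(K_1/p)\Lambda u.$$

For integers $1\le j\le q$, we have $\|g\|_j\le u$. For $j>q$, take the geometric mean of the bounds in Lemma 2 and (8), with weights $2/k$ and $1-2/k$:
$$\|g\|_j\le\frac{K_1}p\cdot\frac jq\,\Lambda^{1-2/k}u=\frac{\eta ju}{4eD}.$$
Let $\lambda=2D/(\eta u)$. Using $j!\ge(j/e)^j$, we obtain
$$\mathbb E_\mu e^{\lambda|g|}\le e^{\lambda u}+\sum_{j>q}\Big(\frac{e\lambda\|g\|_j}j\Big)^j\le e^{\lambda u}+\sum_{j>q}2^{-j}\le2e^{\lambda u}.$$
The variational formula for KL divergence gives $\lambda\,\pi|g|\le D+\ln\mathbb E_\mu e^{\lambda|g|}$ for $\pi\in\Pi_D(\mu)$. Since $D\ge1$,
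$$\|g\|_\Pi\le u+\frac{D+\ln2}\lambda\le(1+\eta)u.\tag{9}$$

*Step 2: the visible part controls the $q$-th moment.* Fix $t\ge0$ and let $h=(|g|-t)_+$. If $\|h\|_q\le\eta\|g\|_q$, the inequality $|g|\le t+h$ gives $\|g\|_q\le t/(1-\eta)$.

Otherwise, put $\alpha=1/(q-1)$ and $K_2=2^{k/2}K_1$. Hölder's inequality, $h\le|g|$ and Lemma 2 give
$$\eta\|g\|_q<\|h\|_q\le\|h\|_2^\alpha\|h\|_{2q}^{1-\alpha}\le K_2\|h\|_2^\alpha\|g\|_q^{1-\alpha}.$$
Hence $\|g\|_q\le(K_2/\eta)^q\|h\|_2$. In both cases, (9) yields
$$\|g\|_\Pi\le\frac{1+\eta}{1-\eta}\,t+2(K_2/\eta)^q\|h\|_2+2b.$$
The coefficient $L$ of $t$ satisfies $1-\gamma L\ge(1-\gamma)/2$. By Lemma 1(c),
$$\omega(\delta)\le4B\big(b+e^{O(\Gamma)}\delta\big).\tag{10}$$
Theorem 2 now bounds both errors by $\epsilon/2+16B^3e^{O(\Gamma)}\sqrt{8C\ell/N}$. Since $\Gamma\ge1$, this proves sufficiency.

**Upper bound for $k=\infty$.** It suffices to treat the linear space $\mathbb R^{\mathbf A}$. Keep $b$ and $h$ as above. For $\pi\in\Pi_D(\mu)$, we have $\mathbb E_\pi(\ln\frac\pi\mu)_+\le D+1\le2D$. Put $q=\min\{2D/b,\ n\ln(1/p)\}$. Then $\pi(\ln\frac\pi\mu>q)\le b$, either by Markov's inequality or because the event is empty. For $|g|\le1$, it follows that
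$$\pi|g|\le t+\pi h\le t+e^q\|h\|_2+b.$$
Lemma 1(c) again gives (10).

**Lower bound.** Fix a design in $\mathcal U$. For each agent, choose an action $a_*^i$ of probability $p_i\le1/2$. For a parameter $1\le\lambda\le n/D$, put
$$w_1=\frac1{2\ln(1/p)}<1,\qquad w=\frac{w_1}\lambda,\qquad m=\lceil\lambda D\rceil\le\min\{n,2\lambda D\}.$$
Let $E$ be the event that $a^i=a_*^i$ for all $i\le m$, and let $\pi=(1-w)\mu+w\,\mu(\cdot\mid E)$. By convexity, $D_{\rm KL}(\pi\|\mu)\le wm\ln(1/p)\le D$.

In the same way, $\Pi_D(\mu)$ permits agent 1 to mix any fixed action into $\mu^1$ with weight $w_1$. Taking $\psi=\mathbf 1\{a^1=a_*^1\}$ shows that $\kappa\ge w_1$.

For finite $k$, define
$$Z=\frac{\sum_{i\le m}(\mathbf 1\{a^i=a_*^i\}-p_i)}{\sum_{i\le m}(1-p_i)},\qquad g=Z^k\in\mathcal G_k.$$
Then $|g|\le1$, and $g=1$ on $E$. Since $\pi g-(1-w)\mu g=w$ and both $\pi$ and $\mu$ are permitted, $\|g\|_\Pi\ge w/2$. The denominator of $Z$ is at least $m/2$, so Hoeffding's inequality gives
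$$\big\|(|g|-\gamma w/2)_+\big\|_2^2\le\mu(|g|>\gamma w/2)\le2\exp\Big(-\frac m2(\gamma w/2)^{2/k}\Big).$$
We apply Lemma 1(b) with $z=w/2$.

For $k=\infty$, we apply Lemma 1(a) to $g^+=\mathbf 1_E\in\mathcal G_{\rm mon}$ and $g^-=0$. This witness has gap at least $w$ and visibility at most $2^{-m}$.

In both cases, for some constant $c>0$,
$$\omega(\delta)\ge\frac w4\min\big\{1,\ \exp(cD\lambda^{1-2/k})\,\delta\big\}.$$
Let $\epsilon_0=\gamma w_1^2/128$. Choose $\lambda=1$ if $k\le2$, and $\lambda=\min\{n/D,\epsilon_0/\epsilon\}$ otherwise. By Theorem 1, both minimax errors are at least
$$\frac{2\epsilon_0}\lambda\min\big\{1,\ \exp(cD\lambda^{1-2/k})\sqrt{C/N}\big\}.$$
Since $2\epsilon_0/\lambda>\epsilon$, accuracy $\epsilon$ requires
$$N\ge\frac{4\epsilon_0^2C}{\epsilon^2}\,\lambda^{-2}\exp(2cD\lambda^{1-2/k}).$$
Here $D\lambda^{1-2/k}\ge\epsilon_0\Gamma$ and $\lambda\le\Gamma^3$. The factor $\lambda^{-2}$ is therefore absorbed by decreasing the constants. ∎

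### A.6 Proof of Remark 1

For a distribution $\pi^i$ on one agent's actions, Pinsker's inequality and $\mu^i\ge p$ give
$$\tfrac12|\pi^i-\mu^i|_1^2\le D_{\rm KL}(\pi^i\|\mu^i)\le\chi^2(\pi^i\|\mu^i)\le\tfrac1p|\pi^i-\mu^i|_1^2,\tag{11}$$
where $|\cdot|_1$ is the unweighted $\ell_1$ norm. For a product policy in $\Pi_D(\mu)$, it follows that
$$\|\pi/\mu\|_2^2=\prod_i\big(1+\chi^2(\pi^i\|\mu^i)\big)\le e^{2D/p}.$$
By the Cauchy–Schwarz inequality, (2) holds with $L=1$, $K=e^{D/p}$ and $b=0$. ∎

### A.7 Proof of Theorem 4

For additive $g$, both $\pi g$ and $d(\pi)$ depend only on the marginals of $\pi$. The function $d$ is convex. Because $\mu$ is a product, $d(\pi)\le D_{\rm KL}(\pi\|\mu)$, with equality for product $\pi$. Note also that $(2-\theta)/\theta=1/\gamma$.

**Lower bound.** Assume $R>0$ and fix $0<R'<R$. Let $\mathcal Z$ be the compact convex set of marginal vectors with $d\le R'$, and let $\pi$ attain the maximum in (4). The marginal vector of $\pi$ lies outside the compact convex set $(\mathcal Z-(1-\theta)\mathcal Z)/\theta$. Separation gives an additive $g$ with
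$$\theta\,\pi g>\max_{\pi'\in\mathcal Z}\pi'g-(1-\theta)\min_{\pi'\in\mathcal Z}\pi'g.$$
The strict inequality forces $g$ to be nonconstant. Since $\mathcal Z$ is a neighborhood of $\mu$, the map $\pi'\mapsto\pi'g$ is nonconstant on $\mathcal Z$. The inequality is unchanged by shifting $g$ or multiplying it by a positive number. We may therefore assume that this map has range $[-1,1]$ on $\mathcal Z$. Then $\pi g>1/\gamma$.

If $d(\pi')>R'$, mixing $\pi'$ into $\mu$ with weight $R'/d(\pi')$ gives a point of $\mathcal Z$. As $|\mu g|\le1$, every distribution $\pi'$ satisfies
$$|\pi'g|\le\max\{1,\ 2d(\pi')/R'-1\}.\tag{12}$$
Applied to point masses, (12) gives $\|g\|_\infty\le G:=2n\ln(1/p)/R'$.

For $x\ge0$, let $E$ be either of the events $\{g>1+2x\}$ and $\{g<-1-2x\}$. If $E$ is nonempty, apply (12) to $\pi'=\mu(\cdot\mid E)$, for which $d(\pi')\le-\ln\mu(E)$. This gives $\mu(E)\le e^{-R'(1+x)}$. Consequently,
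$$\|(|g|-1)_+\|_2^2=\int_0^\infty8x\,\mu(|g|>1+2x)\,dx\le\frac{16e^{-R'}}{R'^2}.$$
Apply Lemma 1(b) to $g/G$ with $z=1/(\gamma G)$, and let $R'\uparrow R$.

**Upper bound.** Put $\bar D=\max_{\pi\in\Pi}d(\pi)$. Taking $\pi'=\mu$ in (4) shows that $R\le\bar D$.

Fix $\pi\in\Pi$. Let $\pi'$ attain the minimum in (4), and put $\pi''=\theta\pi+(1-\theta)\pi'$. Then
$$\pi-\mu=\frac{(\pi''-\mu)-(1-\theta)(\pi'-\mu)}\theta.$$
Use (11) and the triangle inequality for the norm $(\sum_i|x^i|_1^2)^{1/2}$. This gives $d(\pi)\le2R/(p\gamma^2)$, so
$$R\le\bar D\le2R/(p\gamma^2).\tag{13}$$

Fix $\eta\in(0,1)$, and put $\theta'=\theta+\eta(1-\theta)$ and
$$\pi^+=\eta\pi+(1-\eta)\pi''=\theta'\pi+(1-\theta')\pi'.$$
Both $d(\pi^+)$ and $d(\pi')$ are at most $\min\{\bar D,R+\eta\bar D\}$. For additive $g$,
$$|\pi g|\le L'\max\{|\pi^+g|,|\pi'g|\},\qquad L'=\frac{2-\theta'}{\theta'}<\frac1\gamma.\tag{14}$$

Let $\varpi$ be the product of the marginals of either $\pi^+$ or $\pi'$. The inequality $x\ln^2x\le(x-1)^2$ and (11) give
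$$\operatorname{Var}_\varpi\ln(\varpi/\mu)\le\sum_i\chi^2(\varpi^i\|\mu^i)\le2d(\varpi)/p.\tag{15}$$
By Chebyshev's inequality, the event $E=\{\ln(\varpi/\mu)>R+2\eta\bar D\}$ has $\varpi(E)\le\alpha:=2/(p\eta^2\bar D)$.

Let $h=(|g|-t)_+$. Additivity and $\varpi^i\le\mu^i/p$ give
$$\operatorname{Var}_\varpi g\le\frac{\operatorname{Var}_\mu g}p\le\frac{(t+\|h\|_2)^2}p.$$
Now use the identity
$$\varpi(E^c)\,\varpi g=\varpi(g\mathbf 1_{E^c})+\varpi\big((g-\varpi g)\mathbf 1_E\big).$$
By the Cauchy–Schwarz inequality, the first term has absolute value at most $t+e^{R/2+\eta\bar D}\|h\|_2$. The second has absolute value at most $\sqrt{\alpha/p}\,(t+\|h\|_2)$. Hence
$$(1-\alpha)|\varpi g|\le\big(1+\sqrt{\alpha/p}\big)\big(t+e^{R/2+\eta\bar D}\|h\|_2\big).$$

Together with (14), this proves (2) with $b=0$, $K=Le^{R/2+\eta\bar D}$, and a coefficient $L$ that tends to $L'<1/\gamma$ as $R\to\infty$. For $R$ above a threshold depending only on $\gamma,p,\eta$, Lemma 1(c) gives
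$$\omega(\delta)\le c(\gamma,\eta)\,e^{R/2+\eta\bar D}\,\delta.$$
Since $\eta$ is arbitrary, (13) completes the proof. ∎

### A.8 Proof of Corollary 1

Identify a marginal vector with its vector of means $m\in[-1,1]^n$. Then $d=\sum_iI(m_i)$, where
$$I(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$$
is even and convex. If $m''=\theta m+(1-\theta)m'$, then
$$\gamma m=\tfrac{1+\gamma}2\,m''+\tfrac{1-\gamma}2\,(-m').$$
By convexity, the inner minimum in (4) is at least $\sum_iI(\gamma m_i)$. The choice $m'=-\gamma m$ attains this value. Thus
$$R=\max\Big\{\sum_iI(\gamma m_i):\ \sum_iI(m_i)\le D\Big\}.$$
The series shows that $I(\gamma x)\le\gamma^2I(x)$ and that $I(\gamma x)/I(x)\to\gamma^2$ as $x\to0$. Taking every $m_i$ equal to $I^{-1}(D/n)$ proves $R=(\gamma^2+o(1))D$.

For the second claim, let $\pi$ be the product policy with these means. Fix $\eta\in(0,1)$ and let $E=\{\ln(\pi/\mu)\ge(1-\eta)D\}$. Its indicator is a threshold of an additive function, so it lies in $\mathcal G_{\rm mon}$. By (15), $\pi(E)\to1$, while $\mu(E)\le e^{-(1-\eta)D}$. The witness $g^+=\mathbf 1_E$, $g^-=0$ therefore has gap $1-o(1)$ and visibility at most $e^{-(1-\eta)D}$. Apply Lemma 1(a) and Theorem 1, and let $\eta\downarrow0$. ∎
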